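# Non-reciprocal interactions and high-dimensional steady states: locating their centers among the equilibria of inner spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spherical dynamics driven by a Gaussian polynomial force with reciprocity $\alpha\in[0,1]$, a ferromagnetic coupling, and thermal noise of any positive strength. A steady state is a large-$N$ regime with constant magnetization and a time-translation invariant correlation that approaches a plateau $q$ integrably. We prove that in every steady state, whatever the initial condition and the waiting time, the time-averaged configuration is an approximate equilibrium of the same force on the sphere of squared radius $q$. Its multiplier lies strictly on the stable side of marginality. Up to an explicit reciprocity $\alpha_c$, a nonzero center is close to an exact, linearly stable, ferromagnetic equilibrium. For $\alpha=0$ we determine all steady states through an equal-area rule on this branch of equilibria. Its zero-noise limit gives the known order parameters of ferromagnetic chaos. In the quadratic model without ferromagnetic coupling, steady states with $q>0$ exist at some temperature if and only if $\alpha>\alpha_c=(1-\log 2)/(2\log 2-1)$.

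---

Large systems with random asymmetric couplings can fluctuate forever [1], and their equations of motion can have exponentially many equilibria [2–6]. Whether the second fact explains the first has been debated for some time [2,7,8]. Fournier, Pacco, Ros and Urbani [9] tested this in a model where both Dynamical Mean-Field Theory (DMFT) and the Kac–Rice complexity are explicit. In the shell visited by the chaotic trajectories, typical equilibria have neither the magnetization nor the overlap of the attractor. They asked for a static description of the states with stationary magnetization. How to modify the count of equilibria so that it captures the dynamics is also posed as open in Ref. [10].

With reciprocal couplings such a description exists. Pure states obey the Thouless–Anderson–Palmer (TAP) equations [11], and in spherical models their barycenters are approximate critical points on inner spheres [12,13]. Those results use a Gibbs measure. Without one, a dynamical TAP approach is available in the reciprocal case [14], mean-field equations are known for fully asymmetric Ising networks [15], and DMFT predicts that weak asymmetry destroys aging while sparing deep metastable states [16–18].

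Here we prove TAP equations and their stability condition for all degrees of reciprocity, uniformly over initial conditions that may depend on the sample. The equilibria relevant to an attractor turn out to lie in the shell $|x|^2=C_\infty$ fixed by the plateau of the correlation, whereas Ref. [9] examined the shell $|x|^2=C_0$ of the trajectories. In the inner shell the Kac–Rice formula constrains every steady state. Proofs are in the Supplemental Material (SM).

**The model.** We rescale the spherical model of Ref. [9] to the unit sphere of $\mathbb R^N$. Let $\mathbf e=N^{-1/2}(1,\dots,1)$ and $m(x)=\mathbf e\cdot x$. The force $f$ is a centered Gaussian field with

$$
N\,\mathbb E[(a\cdot f(x))(a'\cdot f(y))]=(a\cdot a')\,\Phi(x\cdot y)+\alpha\,(a\cdot y)(a'\cdot x)\,\Phi'(x\cdot y). \tag{1}
$$

Here $\alpha\in[0,1]$, and $\Phi$ is a nonlinear polynomial with nonnegative coefficients and $\Phi(0)=0$. The *quadratic model* has $\Phi(u)=2g^2u^2$. For $J\ge0$ and $T>0$ the dynamics is

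$$
dx=[f(x)+Jm(x)\mathbf e-\lambda(x)x]\,dt+\sqrt{2T}\,\Pi_x\,dB. \tag{2}
$$

The Brownian motion $B$ has covariance $tI/N$, $\Pi_x$ projects onto $x^\perp$, and $\lambda(x)=x\cdot f(x)+Jm(x)^2+T(1-1/N)$ enforces the constraint. We write $\mathbb P$ for probability over the sample, and $P_{x_0}$ for probability over the noise given the sample and $x_0$. The temperature may be arbitrarily small. Some noise is necessary for statements about all initial conditions, because at $T=0$ a trajectory can rest on any unstable equilibrium.

An *equilibrium of the shell $q$* is a solution of $f(z)+Jm(z)\mathbf e=\lambda z$ with $|z|^2=q$. The bulk of its Jacobian spectrum is stable when $\lambda>\lambda_{\rm ms}(q)=(1+\alpha)\sqrt{\Phi'(q)}$ [3,9].

**Steady states and their centers (any $\alpha$).** Consider a number $m$ and a function $C=q+c$, where $q$ is constant, $c$ is continuous, even and integrable, and $C(0)=1$. Let $W(L,\epsilon)$ be the event that

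$$
|x_t\cdot x_s-C(t-s)|\le\epsilon,\qquad |m(x_t)-m|\le\epsilon\qquad\text{for all } t,s\in[0,L].
$$

We call $(m,C)$ a **steady state** if, for all $L$ and $\epsilon>0$,

$$
\limsup_{N\to\infty}\frac1N\log\mathbb P\big(\exists\,x_0:\ P_{x_0}(W(L,\epsilon))\ge\tfrac12\big)=0 .
$$

This includes states that no random initial condition reaches, and states present only with subexponentially small probability. The **center** is $\bar x=L^{-1}\int_0^Lx_t\,dt$, so $|\bar x|^2\approx q$.

A property of $\bar x$ with tolerance $\delta$ **holds in the state** if the following is true for every $\delta>0$, every large $L$, and then every small $\epsilon$ and large $N$. Outside an exponentially unlikely set of samples,

$$
\sup_{x_0}P_{x_0}\big(W(L,\epsilon)\text{ occurs and the property fails}\big)\le e^{-N}.
$$

Because of the supremum, the window may start after any waiting time, or in the invariant measure at finite $N$. Below, $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$ and $\Xi=\Phi(C)-\Phi(q)$.

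**Theorem 1.** *Let $(m,C)$ be a steady state, and define $\chi\geq 0$ by $\chi^2=\hat c(0)/(2T+\hat\Xi(0))$. Then $\chi>0$ and $\chi^2\Phi'(q)<1$. The bound*

$$
|f(\bar x)+Jm(\bar x)\mathbf e-\lambda_*\bar x|\le\delta,\qquad \lambda_*=\frac1\chi+\alpha\Phi'(q)\chi>\lambda_{\rm ms}(q), \tag{3}
$$

*holds in the state. Moreover, there are a number $\lambda_\infty$ and a function $R\in L^2$, vanishing for $t<0$, with $\hat R(0)=\chi$ and*

$$
\hat R^{-1}=i\omega+\lambda_\infty-\alpha\widehat{\Phi'(C)R},\qquad \hat c=|\hat R|^2\,(2T+\hat\Xi). \tag{4}
$$

Thus the fluctuations act on the center only by shifting the multiplier. For $\alpha=1$ and the equilibrium value $\chi=(1-q)/T$, these are the TAP equation and the Plefka condition.

**Topological complexity of the centers.** With $\Phi,\Phi'$ evaluated at $q$, the annealed complexity of Ref. [9] at the multiplier $\lambda_*$ is

$$
\Sigma_A=\frac12+\frac12\log\frac{q-m^2}{\chi^2\Phi}+\frac{\alpha\Phi'\chi^2}{2}-\frac{(\lambda_*q-Jm^2)^2}{2q(\Phi+\alpha q\Phi')}-\frac{J^2m^2(q-m^2)}{2q\Phi}. \tag{5}
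$$

For $J>0$ it vanishes on the ferromagnetic branch $\chi=1/J$, $m^2=M(q)$. The function $M$ and the critical reciprocity are

$$
M(u)=u-\frac{\Phi(u)}{J^2},\qquad \alpha_c=\frac{p-1-\log p}{p\log p-p+1},\qquad p=\frac{\Phi'(1)}{\Phi(1)}. \tag{6}
$$

The value $\alpha_c$ is where the annealed complexity of stable equilibria on the unit sphere becomes positive at $J=0$ [9].

**Theorem 2.** *Every steady state with $q>0$ has $\Sigma_A\ge0$. If in addition $\alpha\le\alpha_c$, then*

$$
J>0,\qquad \chi=1/J,\qquad m^2=M(q)>0,\qquad M'(q)>0, \tag{7}
$$

*and it holds in the state that $\bar x$ is within $\delta$ of an exact equilibrium of the shell $q$ which is linearly stable for the noiseless flow on that shell.*

Linear stability here includes possible isolated eigenvalues. The relation $m^2=M(q)$ depends neither on $\alpha$ nor on $T$.

**Comparing dynamics and equilibria ($\alpha=0$).** For fully asymmetric couplings, the branch of equilibria also fixes the radius of the center.

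**Theorem 3.** *Let $\alpha=0$ and $J_{\rm PF}^2=T^2+2\int_0^1\Phi(u)\,du$. The steady states are exactly the following.*

*(i) For every $J$, a paramagnet with $m=q=0$ and $\lambda_\infty=J_{\rm PF}$.*

*(ii) For $J>J_{\rm PF}$, a pair with $m=\pm\sqrt{M(q)}$ and $\lambda_\infty=J$. Here $q\in(0,1)$ is the unique solution with $M'(q)>0$ of*

$$
\int_q^1[M(u)-M(q)]\,du=\frac{T^2}{2J^2}. \tag{8}
$$

*In both cases $C''=\lambda_\infty^2(C-m^2)-\Phi(C)$ for $t>0$, with $C(0)=1$ and $C'(0^+)=-T$.*

As $T\to0$, Eq. (8) becomes a Maxwell construction on the curve $M$. For the quadratic model and $2g/\sqrt3<J<2g$, it gives

$$
q=\frac{3J^2}{8g^2}-\frac12,\qquad m^2=\frac14+\frac{3J^2}{32g^2}-\frac{g^2}{2J^2}.
$$

These are the values $C_\infty$ and $m_\infty^2$ of the ferromagnetic chaotic phase in Ref. [9]. For $J\ge2g$ one gets $q\to1$, the fixed-point phase. So the stable ferromagnetic equilibrium continues to organize the steady state below the transition to chaos: it moves to an inner shell, and the trajectories fluctuate around it.

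This also accounts for the mismatch found in Ref. [9]. The replica values for typical equilibria at $\lambda=J$ are $m^2=1-2g^2/J^2$ and $\tilde Q=J^2/(2g^2)-1$. They satisfy $m^2=M(\tilde Q)=M(1)$. Thus they lie on the same curve, at the point of equal *height*, whereas the dynamics selects the point of equal *area*.

**Glassy states and the critical reciprocity ($\alpha>0$).** At $J=0$, a steady state with $q>0$ is frozen around a sample-dependent direction.

**Theorem 4.** *Consider the quadratic model with $J=0$, for which $\alpha_c=(1-\log2)/(2\log2-1)\approx0.79$. If $\alpha\le\alpha_c$, no steady state has $q>0$, at any $T>0$. If $\alpha>\alpha_c$, then for all small $T$ there is a steady state with $q=1-O(T)$.*

The first half is contained in Theorem 2. The second uses a second-moment argument in the manner of Subag [19]. Kivimae [5] applied that method to non-gradient fields of high degree.

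**Conclusions.** Stable equilibria of inner shells provide a static description of the centers of steady states. They determine the threshold for glassy steady states of the quadratic model and, at $\alpha=0$, all the order parameters. We have not proved that every trajectory settles into a steady state, nor that Lyapunov exponents are positive. Aging regimes, macroscopic oscillations and non-integrable correlations fall outside our definition. Whether oscillating states can be frozen below $\alpha_c$ is an interesting open question.

---

# Supplemental Material

Section I removes the dependence on the initial condition and sets up the large-$N$ limit. Sections II, III, IV and V prove Theorems 1, 2, 3 and 4, respectively.

Let $\mathcal B$ be the event that $f$ and its first two derivatives have operator norm at most $K$ on the ball of radius 2. The field is built from finitely many Gaussian multilinear forms with variances $O(1/N)$. A net argument therefore gives $\mathbb P(\mathcal B^c)\le e^{-N}$ for a constant $K$.

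## I. Probabilistic tools

### A. Arbitrary initial conditions

Let $\sigma$ be the uniform probability on the sphere. Let $\mathbb P_{\rm a}$ be the joint law of sample and noise when $x_0\sim\sigma$ is independent of both.

**Lemma 1.** *Put $A_0=(K+J+\pi)^2/2T$. For $f\in\mathcal B$, every $x_0$ and every path event $E$,*

$$
P_{x_0}\big((x_{1+t})_{t\ge0}\in E\big)^2\le e^{A_0N}P_\sigma(E).
$$

*Proof.* This is a dimension-free Harnack inequality [20]. Given $y$ on the sphere, choose an antisymmetric $\Omega$ with $e^\Omega x_0=y$ and $\|\Omega\|\le\pi$. Spherical Brownian motion with drift $\Omega x$ started at $x_0$ has, at time 1, the same law as the driftless motion started at $y$. Its drift differs from that of (2) by at most $K+J+\pi$, so the Girsanov density on $[0,1]$ has second moment at most $e^{A_0N}$. Apply Cauchy–Schwarz to the function $P_{x_1}(E)\in[0,1]$, and average over $y\sim\sigma$. ∎

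We draw two consequences. First, a steady state satisfies $\mathbb P_{\rm a}(\mathcal B\cap W(L,\epsilon))\ge e^{-(A_0+1)N}$ for infinitely many $N$. Second, suppose an event contained in $\mathcal B$ has $\mathbb P_{\rm a}$-probability at most $e^{-(A_0+4)N}$. By Markov's inequality, outside a set of samples of probability $e^{-N}$, its shift by one time unit has probability at most $e^{-N}$ from every $x_0$. Dropping the first time unit changes $\bar x$ by $O(1/L)$. It therefore suffices to work under $\mathbb P_{\rm a}$, with failure probability $e^{-AN}$ for a large constant $A$ **independent of $L$**.

### B. Conditioning the sample on the path

Write $f=N^{-1/2}\sum_k\xi_kf_k$, with deterministic polynomial fields $f_k$ and independent standard Gaussians $\xi_k$. For a linear functional $\ell$ on fields, put $h_\ell=\sum_k\ell(f_k)f_k$. By (1), the functional $\ell(f)=a\cdot f(z)$ has

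$$
h_\ell(x)=\Phi(z\cdot x)\,a+\alpha\Phi'(z\cdot x)(a\cdot x)\,z. \tag{S-1}
$$

We allow $\ell$ to depend on the whole path $x_{[0,L]}$, and define $\int h_\ell(x_s)\cdot dB_s=\sum_k\ell(f_k)\int f_k(x_s)\cdot dB_s$. The radial noise $\beta_t=\int_0^tx\cdot dB$ is a Brownian motion of variance $t/N$. It is independent of $(f,x)$, since it does not enter (2).

**Lemma 2.** *Under $\mathbb P_{\rm a}$ and conditionally on the path, the variables $\ell(f)-(2T)^{-1/2}\int_0^L h_\ell(x_s)\cdot dB_s$ are jointly Gaussian and centered, with variances $\sigma_\ell^2/N$, where*

$$
\sigma_\ell^2=\ell(h_\ell)+\frac1{2T}\int_0^L|h_\ell(x_s)|^2ds .
$$

*Proof.* The process $dy=\Pi f\,dt+\sqrt{2T}\,\Pi\,dB$ is a function of the path. By Girsanov's formula, the conditional density of $\xi$ is proportional to $e^{-U}$, with

$$
U=\frac{|\xi|^2}2-\frac N{2T}\int f\cdot dy+\frac N{4T}\int|\Pi f|^2dt .
$$

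Since $U$ is quadratic, $\nabla U$ is conditionally centered Gaussian with covariance $\nabla^2U$. Here

$$
\partial_kU=\xi_k-\sqrt{N/2T}\int f_k\cdot\Pi\,dB,\qquad \partial_k\partial_lU=\delta_{kl}+\frac1{2T}\int\Pi f_k\cdot\Pi f_l\,dt .
$$

Subtracting the independent term $\sqrt{N/2T}\int(f_k\cdot x)\,d\beta$ removes $\Pi$ from both expressions. Multiply by $N^{-1/2}\ell(f_k)$ and sum over $k$. ∎

We need two kinds of functionals. The first is

$$
\ell(f)=a\cdot\Big[\frac1L\int_0^Lf(x_t)\,dt-f(\bar x)\Big],\qquad |a|=1. \tag{S-2}
$$

For the second, take $\varphi\in C_c^\infty(-l,l)$ with $\int\varphi=0$, put $I=[l,L-l]$, and set

$$
\ell(f)=\int_Ia_t\cdot f(x_t)\,dt,\qquad a_t=\int\varphi(t-u)\,x_u\,du. \tag{S-3}
$$

We let $\varphi$ run over a countable dense family.

### C. The limit on a fixed window

Fix $A$ and $L$. Let $E\subset\mathcal B$ be an event depending on the sample and the path. Assume that, for every $\epsilon$, $\mathbb P_{\rm a}(E\cap W(L,\epsilon))\ge e^{-AN}$ for infinitely many $N$. Constants in $O(\cdot)$ may depend on $A$, the model, $C$ and $\varphi$, but not on $L$.

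**Lemma 3.** *There is a sequence of outcomes in $E$, with $N\to\infty$, along which all inner products between $\mathbf e$, $x_t$, $B_t$, $f_t=f(x_t)$ and $\bar f=f(\bar x)$ converge. In the resulting Hilbert space the following hold.*

*(a) $x_t\cdot x_s=C(t-s)$, $\mathbf e\cdot x_t=m$, and $dx_t=(f_t+Jm\mathbf e-\lambda_tx_t)\,dt+\sqrt{2T}\,dB_t$, with $f_t,\lambda_t=O(1)$.*

*(b) For every vector $a$ there is $R_a\in L^2[0,L]$ with $a\cdot B_t=\sqrt{2T}\int_0^tR_a$ and $\|R_a\|_2=O(|a|)$.*

*(c) For rational $\tau>0$ and $n=\lfloor L/\tau\rfloor$,*

$$
\int_0^{L-\tau}x_t\cdot(B_{t+\tau}-B_t)\,dt=O(\tau\sqrt L),\qquad \Big(\sum_{j<n}|B_{(j+1)\tau}-B_{j\tau}|^2\Big)^{1/2}=\sqrt\tau\,(\sqrt n+O(1)).
$$

*(d) For (S-3), $\ell(f)=\int_0^LR_{h_\ell(x_s)}(s)\,ds+O(\sigma_\ell)$. The same holds for (S-2), for all unit $a$, with error $O(\sup_a\sigma_\ell)$.*

In (d), the integrand is expanded using (S-1) and the linearity of $a\mapsto R_a$. Defining the response through overlaps with the noise follows Ref. [21].

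*Proof.* Each of the following countably many estimates fails, on $W(L,\epsilon)$, with probability $O(e^{-(A+1)N})$.

1. The bound $|\int\phi\,dB|=O(\|\phi\|_2)$ for a step function $\phi$ with rational data, and the second estimate in (c). Both are Gaussian concentration of a norm.
2. The first estimate in (c). Its left side is a martingale with quadratic variation at most $\tau^2L/N$.
3. The bounds in (d), with stochastic integrals in place of $R$. These follow from Lemma 2. For (S-2) we bound the norm of a Gaussian vector in $\mathbb R^N$ with covariance at most $\sup_a\sigma_\ell^2/N$.
4. For $k\le\deg\Phi$ and dyadic $\tau$, the multilinear form $\int\prod_{i=1}^k(u_i\cdot x_s)\,u_0\cdot dB_s$ differs from its Riemann sum of mesh $\tau$ by $O(\sqrt{L(w_\tau+\epsilon)})$, uniformly over unit vectors $u_i$. Here $w_\tau=\sup_{|t|\le\tau}(1-C(t))$. Indeed, for fixed $u_i$ the difference is a martingale whose quadratic variation on $W$ is $O(L(w_\tau+\epsilon)/N)$, and a net of size $e^{O(N)}$ controls a multilinear form.

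By independence, with conditional probability tending to one, $\sup_t|\int_0^tx\,d\beta|=o(1)$. So for each $j$ we can choose an outcome in $E\cap W(L,1/j)$, with $N\geq j$, that satisfies this bound and the first $j$ estimates.

The paths $x_t$ are asymptotically equicontinuous. So are $f_t$, on $\mathcal B$, and $B_t$, by (2). Hence the inner products converge along a subsequence, which gives (a) and (c). Item 1 and the Riesz representation theorem give (b). The stochastic integrals in item 3 are integrals of values of the forms in item 4. Passing to the limit in their Riemann sums and then letting $\tau\to0$ gives (d). ∎

## II. Derivation of the TAP equation and of its stability

Suppose the hypothesis of Lemma 3 holds, with the same $A$, for a sequence $L\to\infty$. The function $C$ is then positive definite, so $q\ge0$ and $\hat c\ge0$. The functions $\Xi$ and $\psi=\Phi'(C)-\Phi'(q)$ are bounded and integrable.

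Put $v_t=x_t-\bar x$. Since $\int\phi_tv_t\,dt=\int(\phi_t-\bar\phi)x_t\,dt$, with $\bar\phi$ the mean of $\phi$, the plateau drops out of its norm. Thus

$$
\Big|\int\phi_tv_t\,dt\Big|^2\le\|c\|_1\|\phi\|_2^2,\qquad \bar x\cdot x_s=q+O(1/L). \tag{S-4}
$$

In particular $\|a\cdot v\|_{L^2[0,L]}=O(|a|)$ for every vector $a$. By (b), the kernel $\rho(t,s)=R_{v_t}(s)$ has operator norm $O(1)$ and Hilbert–Schmidt norm $O(\sqrt L)$. Define

$$
R_L(\tau)=\frac1L\int\rho(s+\tau,s)\,ds,\qquad \lambda_L=\frac1L\int_0^L\lambda_t\,dt ,
$$

with $\rho=0$ outside $[0,L]^2$. The two norm bounds give $\|R_L\|_2=O(1)$ and $\|\hat R_L\|_\infty=O(1)$. Along a subsequence, $\lambda_L\to\lambda_\infty$ and $R_L\to R$ weakly in $L^2$, with $\hat R$ bounded.

We have $R_{x_t}(s)=\rho(t,s)+R_{\bar x}(s)$ and $\|R_{\bar x}\|_1=O(\sqrt L)$. The first estimate in (c) therefore gives $\int_{-\tau}^0R=0$ for all rational $\tau>0$, so $R$ vanishes for negative times. The second estimate, together with (a), gives

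$$
1-C(\tau)=T\tau+O(\tau^{3/2})\qquad(\tau\downarrow0). \tag{S-5}
$$

### A. The center

For the functional (S-2), Eqs. (S-1) and (S-4) give

$$
h_\ell(x_s)=d_s\,a+\alpha(a\cdot x_s)\Big[\frac1L\int\psi(t-s)v_t\,dt+d_s'\,\bar x\Big],\qquad d_s,d_s'=O(1/L).
$$

Likewise $h_\ell(\bar x)=O(1/L)$. Hence $\sigma_\ell=O(L^{-1/2})$.

In (d), the terms with $d_s$ and $d_s'$ contribute $O(L^{-1/2})$. The remaining term is $\alpha L^{-1}\int(a\cdot x_s)k(s)\,ds$, where $k(s)=\int\psi(t-s)\rho(t,s)\,dt$ has $\|k\|_2=O(\sqrt L)$. Replacing $a\cdot x_s$ by $a\cdot\bar x$ costs $O(L^{-1/2})$. Therefore

$$
\frac1L\int_0^Lf_t\,dt=\bar f+\alpha\Big(\int\psi R_L\Big)\bar x+O(L^{-1/2}).
$$

Now average the equation in (a) over the window. The terms $(x_L-x_0)/L$, $B_L/L$ and $L^{-1}\int\lambda_tv_t\,dt$ are $O(L^{-1/2})$, by (b) and (S-4). We obtain

$$
\bar f+Jm\mathbf e=\Big(\lambda_L-\alpha\int\psi R_L\Big)\bar x+O(L^{-1/2}). \tag{S-6}
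$$

### B. The fluctuations

For (S-3), the condition $\int\varphi=0$ gives $a_t=\int\varphi(t-u)v_u\,du$, $a_t\cdot\mathbf e=0$ and $|\int_Ia_t\,dt|=O(1)$. Also $a_t\cdot x_s=\zeta(t-s)$, where $\zeta=\varphi*c$. Thus

$$
h_\ell(x_s)=\int_I\big[\Phi(C(t-s))\,a_t+\alpha\Phi'(C(t-s))\,\zeta(t-s)\,x_t\big]dt=O(1),
$$

and $\sigma_\ell=O(\sqrt L)$. In (d), the constant $\Phi(q)$, the function $R_{\bar x}$ and the ends of the window each contribute $O(\sqrt L)$. So

$$
\frac{\ell(f)}L\to\iint\varphi(u)\,\Xi(\tau+u)R(\tau)\,du\,d\tau+\alpha\int\Phi'(C)\,\zeta R .
$$

We can also compute $\ell(f)$ from the equation in (a), integrating by parts. This gives

$$
\frac{\ell(f)}L\to-\zeta'(0)+\lambda_\infty\zeta(0)-2T\int\varphi(-\tau)R(\tau)\,d\tau .
$$

Set $D=\Phi'(C)R$ and $\Gamma=i\omega+\lambda_\infty-\alpha\hat D$. Equating the two limits for all $\varphi$ yields

$$
\overline\Gamma\,\hat c=(2T+\hat\Xi)\,\hat R\qquad\text{a.e.} \tag{S-7}
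$$

We have $\hat\Xi\ge\Phi'(q)\hat c\ge0$, because $\Xi-\Phi'(q)c$ is a nonnegative combination of powers of $c$. Multiplying (S-7) by $\Gamma$ then shows that $\Gamma\hat R$ is real.

Now $\Gamma\hat R$ is the Fourier transform of the real distribution $R'+\lambda_\infty R-\alpha D*R$, which is supported in $[0,\infty)$. A real transform makes this distribution even, so it is supported at $0$. Since $R\in L^2$, it is a multiple $\kappa$ of the Dirac mass. Hence $\Gamma\hat R=\kappa$ and $|\Gamma|^2\hat c=\kappa(2T+\hat\Xi)$.

As $\hat D$ is bounded, $\omega^2\hat c\to2T\kappa$ at large frequency. This means $1-C(\tau)\sim\kappa T\tau$, and (S-5) forces $\kappa=1$. This proves (4).

### C. Stability

Equation (4) gives

$$
|\hat R|^2\le\frac{\|c\|_1}{2T+\Phi'(q)\|c\|_1}=:\bar\chi^2,\qquad \bar\chi^2\Phi'(q)<1 .
$$

The Laplace transform $\tilde R(w)$ is the Poisson integral of $\hat R$, so it obeys the same bound for $\operatorname{Re}w>0$. There it satisfies

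$$
\frac1{\tilde R(w)}+\alpha\Phi'(q)\tilde R(w)=w+\lambda_\infty-\alpha\widetilde{\psi R}(w). \tag{S-8}
$$

The right side is continuous on the closed half-plane, because $\psi R\in L^1$. The map $r\mapsto1/r+\alpha\Phi'(q)r$ is a continuous injection of the disc $|r|\le\bar\chi$ into the Riemann sphere. So $\tilde R$ extends continuously to the closed half-plane, without zeros.

On $[0,\infty)$ the function $\tilde R$ is real, and it is positive for large $w$. Hence $\tilde R(0)>0$, and (4) identifies $\tilde R(0)=\chi$. At $w=0$, Eq. (S-8) reads $\lambda_\infty-\alpha\int\psi R=\lambda_*$. The inequality $\lambda_*>\lambda_{\rm ms}(q)$ follows from $\chi^2\Phi'(q)<1$ and $\alpha\le1$.

*Proof of Theorem 1.* For a steady state, Sec. I A allows us to take $E=\mathcal B$. This proves (4) and the claims about $\chi$.

Next let $E$ be the event that $\mathcal B$ holds and the residual in (3) exceeds $\delta$, and take $A=A_0+4$. If the hypothesis of Lemma 3 held for arbitrarily large $L$, then (S-6) would make this residual tend to zero, since $\lambda_*$ depends only on $C$. That is a contradiction. So for all large $L$, small $\epsilon$ and large $N$, we have $\mathbb P_{\rm a}(E\cap W(L,\epsilon))<e^{-AN}$. Section I A concludes. ∎

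## III. Analysis of the complexity

We use the following known fact on the elliptic ensemble ([22]; it is classical for $\alpha=1$). Let $X$ be a real centered Gaussian $n\times n$ matrix with $\mathbb EX_{ij}X_{kl}=(\delta_{ik}\delta_{jl}+\alpha\delta_{il}\delta_{jk})/n$, and let $w_0>1+\alpha$.

**(E)** *With probability tending to one, $\|(w-X)^{-1}\|$ is bounded by a constant on $\operatorname{Re}w\ge w_0$. On this half-plane, $n^{-1}\operatorname{tr}(w-X)^{-1}$ and $u\cdot(w-X)^{-1}u$, for a deterministic unit vector $u$, converge uniformly in probability to the root $s$ of $w=1/s+\alpha s$ with $|s|<1$.*

Integration in $w$ gives $n^{-1}\log\det(w-X)\to-\log s+\alpha s^2/2$ for real $w\ge w_0$. By (1), for fixed $z\neq0$ the compression of $\nabla f(z)$ to $z^\perp$ is independent of $f(z)$. It is distributed as $\sqrt{\Phi'(|z|^2)(1-1/N)}\,X$, with $n=N-1$.

### A. Approximate equilibria

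Let $G(z)=f(z)+Jm\mathbf e-\lambda_*z$, and let $E_\delta$ be the set where $||z|^2-q|\le\delta$ and $|m(z)-m|\le\delta$. We bound the probability of approximate zeros of $G$ by a volume argument; see Ref. [23] for the gradient case.

**Lemma 4.** *If $q>0$, $\chi>0$ and $\chi^2\Phi'(q)<1$, then*

$$
\lim_{\delta\to0}\limsup_{N\to\infty}\frac1N\log\mathbb P\big(\mathcal B,\ \exists z\in E_\delta:|G(z)|\le\delta\big)\le\Sigma_A .
$$

*Proof.* Set

$$
Z=\int_{E_{\sqrt\eta}}\Big(\frac N{2\pi\eta^2}\Big)^{N/2}e^{-N|G(z)|^2/2\eta^2}\,dz,\qquad \Theta=-\log\chi+\frac{\alpha\Phi'(q)\chi^2}2 .
$$

The mean of the integrand is the density at $0$ of $G(z)$ plus an independent $\mathcal N(0,\eta^2I/N)$ vector. The covariance of $f(z)$ is $(\Phi+\alpha\Phi'zz^T)/N$. Multiplying this density by the volume of $E_{\sqrt\eta}$ gives $\mathbb EZ\le e^{N(\Sigma_A-\Theta+o_\eta(1))}$.

Let $\mathcal H=\nabla G(z)$ and fix $\kappa>0$. By (E), at each point of $E_\delta$ with $\delta$ small, $(2N)^{-1}\log\det(\mathcal H^T\mathcal H+\kappa^2)$ has median at most $\Theta+o_\kappa(1)$. This quantity is $O(1/\kappa N)$-Lipschitz in the standard Gaussian variables, so it concentrates at speed $N^2$. On $\mathcal B$ it is $O(1/\kappa)$-Lipschitz in $z$. By a net of size $e^{O(N)}$, the bound $\Theta+o_\kappa(1)$ holds throughout $E_\delta$, apart from an event of superexponentially small probability.

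Suppose now that $z\in E_{\eta^2}$ and $|G(z)|\le\eta^2$, with $\eta\ll\kappa^2$. On the ellipsoid $|\mathcal Hu|^2+\kappa^2|u|^2\le4\eta^2$ we have $z+u\in E_{\sqrt\eta}$ and

$$
|G(z+u)|^2\le|\mathcal Hu|^2+O(\eta^3/\kappa^2).
$$

Integrating over this ellipsoid gives $Z\ge\frac12e^{-O(N\eta/\kappa^2)}\det(\mathcal H^T\mathcal H+\kappa^2)^{-1/2}$. Apply Markov's inequality, and let $\eta\to0$ and then $\kappa\to0$. ∎

In a steady state such a zero exists with probability $e^{-o(N)}$ along a subsequence, by Theorem 1. Hence $\Sigma_A\ge0$, and in particular $m^2<q$.

### B. The sign of the complexity below $\alpha_c$

Evaluate $\Phi,\Phi'$ at $q$, and define

$$
\nu=\alpha\Phi',\qquad a=\nu\chi^2,\qquad r=\frac{q-m^2}{\chi^2\Phi},\qquad d=\frac{m(1/\chi-J)}{\sqrt\Phi}.
$$

The last two terms of (5) equal $-\frac12\min_s\{|\lambda_*z-Jm\mathbf e-\nu sz|^2/\Phi+\nu s^2\}$, where $|z|^2=q$ and $m(z)=m$. Substituting $s=\chi+t$ gives

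$$
2\Sigma_A=1+\log r-r+\max_t\Big\{2\nu\chi(r-1)t-\nu(1+ar)t^2-\Big(d-\frac{\nu mt}{\sqrt\Phi}\Big)^2\Big\}. \tag{S-9}
$$

Dropping the square and maximizing over $t$, we get

$$
2\Sigma_A\le-\frac{\mathcal G_a(r)}{1+ar},\qquad \mathcal G_a(r)=r-1-\log r-a\,(r\log r-r+1).
$$

For $r\ne1$, $\mathcal G_a(r)$ is strictly decreasing in $a$. Also $\mathcal G_a(1)=\mathcal G_a'(1)=0$ and $\mathcal G_a''=(1-ar)/r^2$. In particular $\mathcal G_1(p)<0<\mathcal G_0(p)$, so the root $\alpha_c$ of $\mathcal G_a(p)=0$ lies in $(0,1)$.

Assume $\alpha\le\alpha_c$. Stability gives $a<\alpha_c$. Since $u\Phi'(u)/\Phi(u)$ is nondecreasing, we also have $ar\le\alpha_cp$. There are two cases with $r\neq1$.

* Suppose $r\le p$. The function $\mathcal G_{\alpha_c}$ is convex and then concave, has a double zero at $1$, and vanishes at $p$. So it is nonnegative on $(0,p]$, and $\mathcal G_a(r)>0$.
* Suppose $r>p$. Then $\mathcal G_a(r)\ge\mathcal G_{\alpha_cp/r}(r)$. The right side vanishes at $r=p$ and has derivative $(r-1)(r-\alpha_cp)/r^2>0$. Again $\mathcal G_a(r)>0$.

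So $\Sigma_A\ge0$ forces $r=1$, and then (S-9) forces $d=0$. If $m=0$, we would have $q=\chi^2\Phi(q)\le q\chi^2\Phi'(q)<q$. Hence $m\neq0$ and $\chi=1/J$. Now $r=1$ reads $m^2=M(q)$, and stability reads $M'(q)>0$. This proves (7).

### C. An exact equilibrium

Measure stability on $z^\perp$ by

$$
\varrho(z)=\inf_{\operatorname{Re}w\ge0}s_{\min}\big(w+\lambda_*-\Pi_z(\nabla f(z)+J\mathbf e\mathbf e^T)\Pi_z\big),
$$

where $s_{\min}$ is the smallest singular value. On $\mathcal B$, $\varrho$ is Lipschitz in $z$ near the shell.

At the parameters (7), the rank-one term has strength

$$
J\Big(1-\frac{m^2}{q}\Big)=\frac{\Phi}{Jq}\le\frac{\Phi'}J<\sqrt{\Phi'}.
$$

By (E) and the Sherman–Morrison formula, $\varrho(z)$ has median at least $2\varrho_0>0$, uniformly on $E_\delta$ for small $\delta$. Gaussian concentration gives $\mathbb P(\varrho(z)<\varrho_0)\le e^{-c_0N}$, with $c_0>0$ independent of $\delta$.

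Repeat the proof of Lemma 4 with the indicator of $\{\varrho(z)<\varrho_0\}$ inserted in $Z$. By independence, $\mathbb EZ$ gains the factor $e^{-c_0N}$. Since $\Sigma_A=0$, for small $\delta$ it is exponentially unlikely that any $\delta$-approximate zero in $E_\delta$ has $\varrho<\varrho_0/2$.

Rescale $\bar x$ onto the shell $q$. At that point the tangent field $\Pi_z(f+Jm(z)\mathbf e)$ has size $O(\delta)$, its derivative has inverse $O(1/\varrho_0)$, and its second derivative is bounded. The Newton–Kantorovich theorem gives an exact zero at distance $O(\delta)$. The Jacobian changes by $O(\delta)$, so it has no eigenvalue with nonnegative real part. This proves Theorem 2. ∎

## IV. Steady states for $\alpha=0$

### A. Necessity

Equation (4) becomes $\lambda_\infty=1/\chi>0$ and $(\lambda_\infty^2+\omega^2)\hat c=2T+\hat\Xi$. Thus $c''=\lambda_\infty^2c-\Xi$ for $t>0$, with $c'(0^+)=-T$. Conservation of energy between $t=0$ and $t=\infty$ gives

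$$
\frac{T^2}2=\int_q^1\big[\lambda_\infty^2(u-q)-\Phi(u)+\Phi(q)\big]du. \tag{S-10}
$$

If $q=0$, then $m=0$ and $\lambda_\infty=J_{\rm PF}$. If $q>0$, Theorem 2 gives $\lambda_\infty=J$ and $m^2=M(q)$, so (S-10) is (8).

The left side of (8) has derivative $-(1-q)M'(q)$ in $q$. It therefore decreases strictly on the interval where $M'>0$. By concavity of $M$, it is nonpositive at the right end of that interval. So a solution $q>0$ exists, and is unique, exactly when the value at $q=0$ exceeds $T^2/2J^2$. This is the condition $J>J_{\rm PF}$.

### B. Existence

Let $C_*$ be one of the profiles in Theorem 3, and write $\lambda=\lambda_\infty$. The integrand of (S-10) is concave, vanishes at $q$ with positive slope, and has positive integral over $[q,1]$. Hence $C_*$ decreases strictly and exponentially to $q$.

Consider, for $t\ge s\ge0$ and symmetric $C$, the Volterra equation

$$
C(t,s)=m^2+(1-m^2)e^{-\lambda(t-s)}+\int_s^tdt'\int_0^sds'\,e^{-\lambda(t+s-t'-s')}\,\Phi(C(t',s')). \tag{S-11}
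$$

The profile $C_*(t-s)$ satisfies it with the lower limit $0$ replaced by $-\infty$. This follows from $(\lambda^2-\partial^2)(C_*-m^2)=\Phi(C_*)+2T\delta$.

Monotone iteration gives a solution with $m^2\le C(t,s)\le C_*(t-s)$, and shows that $C(t+h,s+h)$ increases with $h$. Its limit $C_\flat(t-s)$ solves the same differential equation as $C_*$, with $C_\flat(0)=1$.

We claim $C_\flat=C_*$. The bounded function $\Delta=C_*-C_\flat\ge0$ satisfies $\Delta''\ge(\lambda^2-\Phi'(C_*))\Delta$, by convexity of $\Phi$. The function $\phi=-C_*'>0$ satisfies the corresponding equality. So $\Delta'\phi-\Delta\phi'$ is nondecreasing. It starts at $T\Delta'(0)\ge0$ and tends to $0$. Hence $\Delta'(0)=0$, and $\Delta\equiv0$ by uniqueness for the differential equation.

Define

$$
T(t)=\lambda(1-m^2)-\int_0^te^{-\lambda(t-s)}\Phi(C(t,s))\,ds .
$$

For $C_*$, with the integral extended to $-\infty$, this expression equals $T$. Thus $T(t)\ge T$ and $T(t)\to T$. Starting from a deterministic unit vector with magnetization $m$, run the auxiliary process

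$$
dy=[f(y)+Jm\mathbf e-\lambda y]\,dt+\sqrt{2T(t)}\,dB,
$$

stopped if $|y|$ reaches 2.

Its mean-field limit is elementary. At $\alpha=0$ we can write $f(y)=\mathsf W\mathsf p(y)$, where $\mathsf W$ has independent $\mathcal N(0,1/N)$ entries and $\mathsf p(y)\cdot\mathsf p(y')=\Phi(y\cdot y')$. In an Euler scheme, orthonormalize the successive vectors $\mathsf p(y)$. Their images under $\mathsf W$ are independent $\mathcal N(0,I/N)$ vectors, independent of $B$. So the forces asymptotically have Gram matrix $\Phi(y_t\cdot y_s)$, and are orthogonal to $\mathbf e$, $y_0$ and the noise. On $\mathcal B$, Gronwall's inequality removes the discretization.

Since $\lambda m=Jm$, we get $m(y_t)\to m$. The overlaps converge to the unique solution of

$$
C(t,s)=m^2+(1-m^2)e^{-\lambda(t+s)}+2\int_0^{t\wedge s}e^{-\lambda(t+s-2u)}T(u)\,du+\int_0^t\!\!\int_0^se^{-\lambda(t+s-t'-s')}\Phi(C(t',s'))\,ds'dt'.
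$$

By the choice of $T(t)$, this is the solution of (S-11). In particular $|y_t|\to1$, so stopping does not occur. Also $y_t\cdot f(y_t)+Jm^2+T\to\lambda+T-T(t)$.

On a late window $[h,h+L]$, the process $y$ therefore solves (2) up to errors that vanish as $N\to\infty$ and then $h\to\infty$. By Gronwall's inequality, the solution of (2) started at $y_h/|y_h|$ lies in $W(L,\epsilon)$ with probability tending to one, for $h$ large. This proves Theorem 3. ∎

## V. Glassy states above $\alpha_c$

Rescale time so that $\Phi(u)=u^2$, take $J=0$, and put $b=1+2\alpha\le3$. Then $\lambda_{\rm ms}^2=(b+1)^2/2$ on the unit sphere. The condition $\alpha>\alpha_c$ is equivalent to $\lambda_{\rm ms}^2<b(b+1)\log2$. We take $\lambda$ slightly above $\lambda_{\rm ms}$, so that this inequality persists for $\lambda$. Define $\varrho$ as in Sec. III C, with $\lambda$ in place of $\lambda_*$.

### A. A stable equilibrium exists

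By (E), there is $\varrho_0>0$ such that $\varrho(x)\ge\varrho_0$ with probability tending to one at each fixed $x$. Set

$$
Z=\int\mathbf 1\{\varrho(x)\ge\varrho_0,\ |f(x)-\lambda x|\le2\sqrt\eta\}\;e^{-N|f(x)-\lambda x|^2/2\eta}\,d\sigma(x).
$$

For small $\eta$, the indicator changes $\mathbb EZ$ by a factor $1-o(1)$. Indeed, $\varrho(x)$ is independent of $f(x)$, and under the Gaussian tilt $f(x)-\lambda x$ has mean $O(\eta)$ and covariance at most $\eta/N$. We drop the indicator in $\mathbb EZ^2$.

For two points $x,y$ at overlap $Q$, let $\mathcal C$ be $N$ times the covariance of $(f(x),f(y))$. Outside a subspace of dimension four, $\mathcal C$ acts as the $2\times2$ matrix with entries $1$ and $Q^2$. By (S-1), $(\eta+\mathcal C)^{-1}(x,y)=(sx+ty,\ sy+tx)$, where

$$
(b+\eta)s+Q(Q+2\alpha)t=1,\qquad bQ^2s+(1+\eta+2\alpha Q)t=0 .
$$

The Gaussian exponent is $-N\lambda^2(s+tQ)$. Dividing by the value at $Q=0$ and including the density of $Q$, we find $\mathbb EZ^2/(\mathbb EZ)^2\le e^{N\sup_Q\Psi_\eta+o(N)}$, where

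$$
\Psi_\eta(Q)=\frac12\log\frac{1-Q^2}{1-Q^4/(1+\eta)^2}+\frac b{b+\eta}\cdot\frac{\lambda^2Q^3}{\theta b\,\mathcal P(Q)+(1-\theta)(b+1+2\alpha Q+\eta)} .
$$

Here $\theta=(1-Q)/(1-Q+\eta)$ and $\mathcal P(Q)=(1+Q)(1+2\alpha Q+Q^2)$.

We show that $\limsup_{\eta\to0}\sup_Q\Psi_\eta\le0$, by considering convergent sequences of $(Q,\theta)$.

* If $Q\le0$, both terms are nonpositive.
* If $Q$ tends to a point of $[0,1)$, the limit is $-\frac12\log(1+Q^2)+\lambda^2Q^3/(b\mathcal P)$. The ratio $(b+1)/\mathcal P$ increases with $b$, so the second term is at most $(4\log2)\,Q^3/(1+Q)^3$. This is at most $\frac12\log(1+Q^2)$, because $(1+1/Q)^3\log(1+Q^2)$ decreases on $(0,1]$. To see the monotonicity, use $\log(1+u)\ge2u/(2+u)$ in the logarithmic derivative; the required inequality reduces to $(1-Q)(1-Q+Q^2)\ge0$.
* If $Q\to1$, the limit is
$$\frac12\log\frac\theta{1+\theta}+\frac{\lambda^2}{2b(1+b\theta)},\qquad\theta\in[0,1].$$
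At $\lambda=\lambda_{\rm ms}$ this increases with $\theta$, since $\big(\frac{1+b\theta}{1+b}\big)^2\ge\big(\frac{1+3\theta}4\big)^2\ge\frac{\theta(1+\theta)}2$. Its value at $\theta=1$ is negative. So it remains negative for $\lambda$ close to $\lambda_{\rm ms}$.

By Cauchy–Schwarz, $\mathbb P(Z>0)\ge e^{-o_\eta(1)N}$. By Gaussian isoperimetry, with probability tending to one, $\xi$ lies within distance $o_\eta(1)\sqrt N$ of a sample with $Z>0$. Such a shift changes $f$ by $o_\eta(1)$ in $C^1$ on the sphere. For small $\eta$, the Newton–Kantorovich theorem then gives an exact equilibrium $x^*$, with positive multiplier bounded away from zero, whose Jacobian has a resolvent bounded on $\operatorname{Re}w\ge0$ uniformly in $N$.

### B. The steady state around it

Let $F(x)=f(x)-(x\cdot f(x))x$ on $\mathbb R^N$, and $\mathcal H=\nabla F(x^*)$. This matrix preserves the tangent space and acts on the radial quotient as $-2x^*\cdot f(x^*)<0$. So its resolvent is also bounded on $\operatorname{Re}w\ge0$.

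By Plancherel's theorem, $\|u\|^2=\int_0^\infty|e^{t\mathcal H}u|^2dt$ is equivalent to $|u|^2$, uniformly in $N$. The linear drift $\mathcal H$ contracts this norm at a fixed rate. Choose a $\|\cdot\|$-ball around $x^*$ of small fixed radius, and compose the nonlinear part of $F$ with the projection onto that ball. The modified drift $\tilde F$ contracts globally, at a rate $\gamma>0$ independent of $N$.

Let $y_t$ be the stationary solution of $dy=(\tilde F(y)-Ty)\,dt+\sqrt{2T}\,dB$. Contraction gives three facts.

1. $\mathbb E|y_t-x^*|^2=O(T)$, where the expectation is over the noise.
2. $c_N(\tau)=\mathbb E\,y_0\cdot y_\tau-|\mathbb Ey_0|^2=O(Te^{-\gamma|\tau|})$.
3. Lipschitz functions of the path, in the supremum norm, have Gaussian fluctuations of variance $O(T/N)$.

For small $T$, it follows that $y$ stays in the ball on any fixed time interval, with probability tending to one. There Itô's formula reads

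$$
d(1-|y|^2)=-2(y\cdot f+T)(1-|y|^2)\,dt+\text{a martingale of size }O(N^{-1/2}).
$$

As $y\cdot f>0$ in the ball, $|y_t|=1+o(1)$. By Gronwall's inequality, the solution of (2) started at $y_0/|y_0|$, with the same noise, stays within $o(1)$ of $y$ on $[0,L]$.

Its overlaps thus concentrate around $q_N+c_N(t-s)$, where $q_N=|\mathbb Ey_0|^2=1-O(T)$. Its magnetization concentrates around $m_N=\mathbf e\cdot\mathbb Ey_0$. The functions $c_N$ are equicontinuous and decay exponentially, so the sample-dependent triples $(m_N,q_N,c_N)$ lie in a fixed compact set. Any point in the support of a subsequential limit of their laws is a steady state with $q=1-O(T)$. This proves Theorem 4. ∎
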